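# The Communication Exponent of Decentralized Leverage Score Sampling for Gaussian Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Leverage score sampling (LSS) keeps a fraction $q$ of the time points of a $K$-dimensional vector autoregressive stream. In its decentralized form, each node holds one coordinate, and every observation is circulated so that the scores can be evaluated. We determine how much of this traffic is needed. We consider a fixed stable Gaussian model known to the protocol, and interactive broadcast protocols that decide on each time point before its response is seen. Efficiency is that of least squares on the selected points. As $q\to0$, matching the efficiency of LSS costs $q^{1-\beta^*+o(1)}$ bits per step, where $\beta^*$ solves an explicit matrix problem in the error covariances of the nodes' own Kalman filters. We also find the best limiting efficiency at every smaller exponent. For every model $O(q^{1/K})$ bits per step suffice, and $1/K$ is the largest power with this property. The lower bounds follow from a simulation theorem that holds at every rate $q\le 1/e$.

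## 1 INTRODUCTION

A sensor network that fits a vector autoregressive (VAR) model in real time may be able to update its estimate on only a small fraction $q$ of the time points. Xie, Wang, Bai, Ma and Zhong [1] proposed to use the points whose lagged regressors have the largest leverage scores. They showed that this improves on Bernoulli sampling for Gaussian streams, and gave a decentralized algorithm in which each node measures one coordinate.

A leverage score depends on all coordinates. The algorithm of [1] therefore delivers every measurement to every node before discarding most of them, and its traffic does not decrease with $q$. This paper asks how far that traffic can be reduced without losing the statistical gain.

**Challenges:** First, a protocol need not select the same points as LSS. Any selection with an equally good information matrix will do, so there is no fixed function whose communication complexity could be bounded. Second, the inputs are dependent across nodes and over time. A node can infer part of its neighbors' data from its own history, and can also learn from their silence.

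**Prior Work:** Xie, Bai and Ma [2] proved that, for elliptical regressors, LSS is D-optimal among rules that see the whole current regressor. See [3] for related thinning of independent designs. This fixes the centralized benchmark, but does not address the cost of reaching it.

Transmitting only after a local trigger is the idea behind censoring sensors [4] and geometric monitoring [5]. Hadar, Liu, Polyanskiy and Shayevitz [6] found the interactive bit cost of estimating one Gaussian correlation from unlimited independent pairs. That problem has no sampling rate or target design.

The closest lower bounds concern set disjointness. For $K$ parties with independent inputs on $n$ elements, the complexity is $\tilde\Theta(n^{1-1/K}+K)$ [7], and there is an extension to bounded dependence [8]. Those bounds are worst cases over input laws for a prescribed function. Ours hold for each Gaussian VAR model and every selection of the required efficiency. We use the Hellinger inequalities of Bar-Yossef, Jayram, Kumar and Sivakumar [9], and a Fisher information bound of the kind in [10].

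**Paper Contributions:** All results are for Gaussian models and the protocols of Section 2.4.

1. For a fixed model and $q\to0$, we characterize the limiting designs attainable with $q^{1-\beta+o(1)}$ bits per step. This gives the exact efficiency curve and the threshold $\beta^*$ for full efficiency.
2. We show that $\beta^*\le1-1/K$. The infimum over models of the best limiting efficiency is exactly $\min\{1,K\beta/(K-1)\}$.
3. At every rate $q\le1/e$, any interactive protocol can be approximated by local alarms followed by one poll. At fixed accuracy, the cost grows by a model-dependent constant times a polylogarithm of $1/q$.

As an illustration, take two sensors with common scalar dynamics and correlation $0.8$. Reproducing the LSS selection requires at least $q^{0.1+o(1)}$ bits per step. An equally efficient selection costs only $O(q^{0.8})$, and the power $0.8$ is optimal.

## 2 BACKGROUND

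### 2.1 Notation

A prime denotes transposition, $|\cdot|$ the Euclidean norm, $\|\cdot\|$ the operator norm and $\preceq$ the Loewner order. We write $W_2$ for the quadratic Wasserstein distance, $\mathrm{Ent}$ for Shannon entropy and $\boldsymbol\delta_j$ for a standard basis vector. Logarithms are natural, and $L=\log(1/q)$. Constants in $O(\cdot)$ may depend on the model, including its dimensions.

### 2.2 Vector Autoregressive Model

Let $K\ge2$, $p\ge1$ and $m=Kp$. A *model* is a stationary process
$$\mathbf y_t=\sum_{k=1}^p\Phi_k\mathbf y_{t-k}+\mathbf e_t=\mathbf B'\mathbf x_t+\mathbf e_t,\qquad \mathbf x_t=(\mathbf y_{t-1}',\dots,\mathbf y_{t-p}')',$$
where the $\mathbf e_t$ are i.i.d. $N(0,\Psi)$, $\Psi\succ0$, and $\det(I-\sum_k\Phi_kz^k)\neq0$ for $|z|\le1$. Put
$$\Gamma=\mathbb E[\mathbf x_t\mathbf x_t'],\qquad \mathbf z_t=\Gamma^{-1/2}\mathbf x_t\sim N(0,I_m).$$
Node $j$ observes the coordinate $y^{(j)}_t$. Its $p$ entries of $\mathbf x_t$ form the window $\mathbf x_t^{(j)}$.

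The spectral density is continuous and positive definite. Hence there is $\kappa>0$ such that every finite block of the process has covariance at least $\kappa I$.

### 2.3 Leverage Score Sampling and Efficiency

A random set $\mathcal S\subset\{1,\dots,T\}$ has *rate* $q=\mathbb E|\mathcal S|/T>0$. Its *design* and *information matrix* are
$$\nu(\cdot)=\frac1{qT}\sum_{t=1}^T\Pr(t\in\mathcal S,\ \mathbf z_t\in\cdot\,),\qquad G=\int\mathbf z\mathbf z'\,d\nu .$$
Suppose that $1_{\{t\in\mathcal S\}}$ is a fixed function of the past data and fresh coins, and that $G\succ0$. As in [1, Theorem 5.1], the martingale central limit theorem shows that least squares on $\mathcal S$ satisfies
$$\sqrt{qT}\,\mathrm{vec}(\hat{\mathbf B}_{\mathcal S}-\mathbf B)\xrightarrow{d}N\big(0,\ \Psi\otimes(\Gamma^{1/2}G\Gamma^{1/2})^{-1}\big).\tag{1}$$

LSS selects $\mathcal S_{lev}=\{t:|\mathbf z_t|>r\}$, where $\Pr(\chi^2_m>r^2)=q$. It has $G=g_qI$, where
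$$g_q=m^{-1}\mathbb E[\chi^2_m\mid\chi_m^2>r^2]\sim2L/m\qquad(q\to0).$$
For any selection of rate $q$, define its *efficiency* by
$$\mathrm{eff}=\lambda_{\min}(G)/g_q .$$
When (1) applies, $1/\mathrm{eff}$ is the largest ratio of the variance of a linear contrast to its variance under LSS. Since $\nu\le q^{-1}N(0,I)$, we have $\operatorname{tr}G\le mg_q$, and so $\mathrm{eff}\le1$.

The *scaled design* $\bar\nu$ is the law of $\mathbf z/\sqrt{2L}$ under $\nu$. For LSS it converges to the uniform law on the unit sphere.

### 2.4 Communication Model

In slot $t$, node $j$ knows $(y^{(j)}_s)_{s<t}$, all earlier broadcasts, and its private and the public coins. The nodes take turns cyclically, starting with node 1. On its turn a node broadcasts a bit or stays silent. The slot closes after $K$ consecutive silences, which must eventually occur for all inputs and coins. The transcript so far and the public coins then determine whether $t\in\mathcal S$.

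The *cost* is
$$b=T^{-1}\,\mathbb E\big[\text{number of bits broadcast}+|\mathcal S|\big].$$
Silence is free, and the number of turns is unrestricted. A selected pair $(\mathbf x_t,\mathbf y_t)$ must be delivered under any method, and we charge one unit for it. Relaying along a spanning tree implements a protocol on any connected network, at a cost factor depending only on $K$.

A protocol may depend on $T$ and on the model. This is the viewpoint of locally optimal design, which the theorems of [1] also take by using the true $\Gamma$.

## 3 LOCAL AND HIDDEN LEVERAGE FOR TIME SERIES DATA

The steady-state Kalman filter of node $j$ computes
$$\hat{\mathbf z}^j_t=\mathbb E[\mathbf z_t\mid y_s^{(j)},\,s<t].$$
Let $A_j$ be its covariance, and let $C_j=I-A_j$ be its error covariance. Whitening the estimate and the error gives
$$\mathbf z_t=A_j^{1/2}\boldsymbol\alpha^j_t+C_j^{1/2}\boldsymbol\gamma^j_t,\tag{2}$$
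where $\boldsymbol\alpha^j_t$ and $\boldsymbol\gamma_t^j$ are standard Gaussian on the ranges of $A_j$ and $C_j$. Node $j$ knows $\boldsymbol\alpha_t^j$, while $\boldsymbol\gamma_t^j$ is independent of its history. We call $|\boldsymbol\alpha_t^j|^2$ the *local leverage* and $|\boldsymbol\gamma_t^j|^2$ the *hidden leverage*.

A node can wait for high local leverage at no cost. To find hidden leverage $2\beta L$ by asking its neighbors, it needs about $q^{-\beta}$ attempts. For $\beta\in[0,1]$, this motivates the compact set
$$\mathcal V(\beta)=\bigcup_{j=1}^K\Big\{A_j^{1/2}\mathbf a+C_j^{1/2}\mathbf c:\ |\mathbf a|^2+|\mathbf c|^2\le1,\ |\mathbf c|^2\le\beta\Big\}.\tag{3}$$
We may always take $\mathbf a$ and $\mathbf c$ in the ranges of $A_j$ and $C_j$.

The map $\mathbf v\mapsto(A_j^{1/2}\mathbf v,C_j^{1/2}\mathbf v)$ is an isometry. For $\mathbf v$ as in (3), the inner product of its image with $(\mathbf a,\mathbf c)$ is $|\mathbf v|^2$. By Cauchy–Schwarz and its equality case, $\mathcal V(\beta)$ lies in the unit ball, and
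$$\text{for }|\mathbf v|=1,\qquad \mathbf v\in\mathcal V(\beta)\iff\min_j\mathbf v'C_j\mathbf v\le\beta .\tag{4}$$

## 4 DECENTRALIZED SAMPLING BY ALARM AND VOTE

The following method aims at a prescribed law $\mu$ on $\mathcal V(\beta)$. It never evaluates a global leverage score. Put $c_0=\Pr(\chi_m^2\le1)$, assume $q\le c_0^2$, and let $\ell=\sqrt{2\log(c_0^2/q)}$. For a target $\mathbf v=A_j^{1/2}\mathbf a+C_j^{1/2}\mathbf c$, define the events
$$\mathcal A=\{|\boldsymbol\alpha_t^j-\ell\mathbf a|\le1\},\qquad \mathcal Y_i=\big\{|\mathbf x_t^{(i)}-\ell(\Gamma^{1/2}\mathbf v)^{(i)}|\le2\|\Gamma\|^{1/2}\big\},$$
and let $\mathcal Y=\bigcap_i\mathcal Y_i$.

> **Algorithm 1: Alarm and Vote.** In each slot $t$:
>
> 1. Use fresh public coins to draw $(j,\mathbf a,\mathbf c)$ as in (3), so that $\mathbf v\sim\mu$.
> 2. Use a public coin to activate the slot with probability $\theta=q/\Pr(\mathcal A\cap\mathcal Y\mid j,\mathbf a,\mathbf c)$.
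> 3. If the slot is active and $\mathcal A$ holds, node $j$ broadcasts an alarm bit.
> 4. After an alarm, each node $i$ broadcasts one bit saying whether $\mathcal Y_i$ holds.
> 5. If there was an alarm and all votes are positive, select $t$ and update the least-squares estimate.

We show in Section C that $\theta\le1$. The selection uses only past data, so (1) applies whenever $G\succ0$.

For the lower bounds we need a related class. An *alarm sampler* is specified by functions $h_j:\mathbb R^m\to[0,1]$, a grid and an acceptance rule. With a public uniform variable $U_t$, an alarm is raised if $U_t<h_j(\hat{\mathbf z}_t^j)$ for some $j$. The nodes then broadcast the grid cell containing $\mathbf x_t$, and $t$ is selected with a probability depending only on that cell.

## 5 THEORETICAL LIMITS OF DECENTRALIZED SAMPLING

This section shows that no interactive protocol improves on the exponent of Algorithm 1. Proofs are in the Supplementary Material.

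**Theorem 5.1.** *Fix a model and $\beta\in[0,1]$.*

*(a) For every law $\mu$ on $\mathcal V(\beta)$ and every $q\le c_0^2$, Algorithm 1 has rate $q$ and satisfies*
$$b\le(K+2)\,c_0^{-1}q^{1-\beta},\qquad W_2(\bar\nu,\mu)=O(L^{-1/2}).$$

*(b) Take any sequence of protocols, with arbitrary horizons, such that $q\to0$ and $b\le q^{1-\beta-o(1)}$. The scaled designs are relatively compact in $W_2$, and every limit is supported on $\mathcal V(\beta)$.*

*Consequently, the largest limiting efficiency at this cost is*
$$\eta(\beta)=m\max_{\mu\text{ on }\mathcal V(\beta)}\lambda_{\min}\Big(\int\mathbf v\mathbf v'\,d\mu\Big).$$

Two thresholds follow. Define
$$\beta^*=\min\Big\{\beta\geq 0:\ \exists\,M_1,\dots,M_K\succeq0,\ \sum_jM_j=I,\ \operatorname{tr}(C_jM_j)\le\beta\operatorname{tr}M_j\ \ \forall j\Big\},\tag{5}$$
$$\beta^\circ=\max_{|\mathbf v|=1}\min_j\mathbf v'C_j\mathbf v .$$
For each $\beta$, feasibility in (5) is a semidefinite program.

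**Corollary 5.2.** *Fix a model and let $q\to0$.*

*(a) Efficiency tending to 1 is attainable at cost $O(q^{1-\beta^*})$, and requires $b\ge q^{1-\beta^*+o(1)}$.*

*(b) The limiting design of LSS is attainable at cost $O(q^{1-\beta^\circ})$, and requires $b\ge q^{1-\beta^\circ+o(1)}$. In particular, this lower bound holds whenever $\mathbb E|\mathcal S\triangle\mathcal S_{lev}|=o(qT)$.*

The next result identifies the easiest models and the worst case.

**Corollary 5.3.** *Fix $K$ and $p$.*

*(a) $\beta^*=0$ if and only if the windows $\mathbf x_t^{(1)},\dots,\mathbf x_t^{(K)}$ are independent.*

*(b) Every model has $\beta^*\le1-1/K$. For every $\beta\in[0,1]$,*
$$\inf_{\text{models}}\eta(\beta)=\min\Big\{1,\frac{K\beta}{K-1}\Big\}.$$

Thus $O(q^{1/K})$ bits per step always suffice for full limiting efficiency, and no higher power of $q$ suffices for all models. The lower bounds rest on the following nonasymptotic statement.

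**Theorem 5.4.** *For each model there is a constant $c_1$ with the following property. Let a protocol have any horizon, rate $q\le1/e$, cost $b$ and design $\nu$. For every $\tau\in(0,1]$, there is an alarm sampler with rate $q/(1+\tau)$, design $\tilde\nu$ and cost $\tilde b$ such that*
$$W_2(\nu,\tilde\nu)\le2\tau,\qquad \tilde b\le c_1\tau^{-3}\,b\,L^2\log(2L/\tau).$$

**Remark 1.** The designs in Theorem 5.4 are unscaled. The simulation changes $\lambda_{\min}(G)^{1/2}$ by at most $2\tau$, so the theorem is informative at fixed sampling rates too.

## 6 EXAMPLES

### 6.1 Sensors with Common Dynamics

Let each $\Phi_k$ be a multiple of $I_K$, and let $\Psi=R$ be a correlation matrix. Then $\Gamma=\Gamma_0\otimes R$ for a $p\times p$ matrix $\Gamma_0$. The process $\mathbf y_t-R\boldsymbol\delta_jy_t^{(j)}$ is independent of the whole series of node $j$. With the unit vectors $\mathbf r_j=R^{1/2}\boldsymbol\delta_j$, this gives
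$$A_j=I_p\otimes\mathbf r_j\mathbf r_j'.\tag{6}$$

Suppose that $R^{1/2}$ has constant diagonal $s$. This holds when $K=2$, or when $R$ is invariant under a transitive group of permutations. Then
$$\beta^*=1-s^2=1-\big(K^{-1}\operatorname{tr}R^{1/2}\big)^2.\tag{7}$$
Indeed, $M_j=I_p\otimes\boldsymbol\delta_j\boldsymbol\delta_j'$ attains this value. Conversely, Cauchy–Schwarz gives $\mathbf r_j\mathbf r_j'\preceq sR^{1/2}$, so any feasible point of (5) satisfies
$$(1-\beta)m\le\sum_j\operatorname{tr}(A_jM_j)\le sp\operatorname{tr}R^{1/2}=ms^2.$$

The right side of (7) is familiar from quantum detection. It is the error probability of the square-root measurement for equiprobable pure states with Gram matrix $R$ [11, 12]. The matrices $M_j$ play the role of the measurement.

### 6.2 The Full Curve for Two Sensors

In Section 6.1 take $K=2$, with correlation $\rho\in[0,1)$. Then
$$\beta^*=\frac{1-\sqrt{1-\rho^2}}2,\qquad\beta^\circ=\frac{1+\rho}2,\tag{8}$$
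$$\eta(\beta)=\Big(\sqrt{(1-\rho)(1-\beta)}+\sqrt{(1+\rho)\beta}\Big)^2\qquad(0\le\beta\le\beta^*).$$

To verify this, let $\mathbf v_\pm=(1,\pm1)'/\sqrt2$. Then $\mathbf r_{1,2}=\cos\vartheta\,\mathbf v_+\pm\sin\vartheta\,\mathbf v_-$ with $\sin^2\vartheta=(1-\rho)/2$. The bound $A_1+A_2\succeq(1-\rho)I$ gives $\beta^\circ\le(1+\rho)/2$, and $\boldsymbol\delta_1\otimes\mathbf v_-$ attains it.

Now write $\beta=\sin^2\omega$, so that $\beta\le\beta^*$ means $\vartheta+\omega\le\pi/4$. The projection of a point of $\mathcal V(\beta)$ onto $\mathbb R^p\otimes\mathbf v_-$ has length at most
$$|\mathbf a|\sin\vartheta+|\mathbf c|\cos\vartheta\le\sin(\vartheta+\omega).$$
Hence $\eta(\beta)\le2\sin^2(\vartheta+\omega)$, which is the stated expression. Equal weights on the $2p$ vectors $\boldsymbol\delta_k\otimes(\cos(\vartheta+\omega)\mathbf v_+\pm\sin(\vartheta+\omega)\mathbf v_-)$ attain it.

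### 6.3 Temporal Dependence Lowers the Cost

Keep this $R$, take $p=1$, and let $J$ be the rotation by $90^\circ$. For $|\phi|<1$, set
$$\mathbf y_t=R^{1/2}\boldsymbol\zeta_t,\qquad\boldsymbol\zeta_t=\phi J\boldsymbol\zeta_{t-1}+\sqrt{1-\phi^2}\,\mathbf n_t,$$
where the $\mathbf n_t$ are i.i.d. standard Gaussian. Node $j$ sees $\mathbf r_j'\boldsymbol\zeta_t$. The orthogonal component is
$$(J\mathbf r_j)'\boldsymbol\zeta_t=\phi\,y^{(j)}_{t-1}+\sqrt{1-\phi^2}\,(J\mathbf r_j)'\mathbf n_t .$$
The last term is independent of $(y_s^{(j)})_{s\le t}$. So $C_j=(1-\phi^2)(I-\mathbf r_j\mathbf r_j')$, and both exponents in (8) are multiplied by $1-\phi^2$. All these models have $\Gamma=R$ and hence the same LSS rule, yet their communication exponents depend on the dynamics.

## 7 CONCLUSION

For a known Gaussian VAR model and $q\to0$, the efficiency of LSS can be reached with polynomially less communication than the algorithm of [1] uses. The optimal power of $q$ is determined by what each node can predict from its own history.

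The results concern least squares on points chosen before their responses are seen. The constants depend on the model, and $c_0$ decreases rapidly with $m$, so Algorithm 1 is intended for very small $q$. We have not analyzed pilot estimation of the filters. Growing dimension and unequal node budgets are also left open.

## SUPPLEMENTARY MATERIAL

### A Auxiliary Lemmas

For transcript laws $P_w$ on a countable set, write
$$H(w,\tilde w)^2=\sum_\pi\Big(\sqrt{P_w(\pi)}-\sqrt{P_{\tilde w}(\pi)}\Big)^2=2-2\sum_\pi\sqrt{P_w(\pi)P_{\tilde w}(\pi)}.$$
With the public coins fixed, a protocol has the product form $P_w(\pi)=\prod_jF_j(\pi,w^{(j)})$. Here $F_j$ is the probability that the private coins of node $j$ are consistent with its actions in $\pi$. The first lemma combines the cut-and-paste and Pythagorean inequalities of [9].

**Lemma A.1.** *Suppose that, for each $j$, the input $w^j$ agrees with $w$ at node $j$. Then for every input $w^0$,*
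$$H(w,w^0)^2\le2K\sum_{j=1}^KH(w^j,w^0)^2 .$$

*Proof.* For a set $\mathcal I$ of nodes, let $w[\mathcal I]$ equal $w$ on $\mathcal I$ and $w^0$ elsewhere. If $j\notin\mathcal I$, the product form gives $P_{w[\mathcal I\cup j]}P_{w^0}=P_{w[\mathcal I]}P_{w[j]}$. Therefore
$$H(w[\mathcal I\cup j],w^0)=H(w[\mathcal I],w[j])\le H(w[\mathcal I],w^0)+H(w[j],w^0).$$
By induction, $H(w,w^0)\le\sum_jH(w[j],w^0)$.

Let $\check w$ equal $w^0$ at node $j$ and $w^j$ elsewhere. Then $P_{w[j]}P_{\check w}=P_{w^j}P_{w^0}$, so the arithmetic–geometric mean inequality gives
$$\sqrt{P_{w[j]}P_{w^0}}+\sqrt{P_{w^j}P_{\check w}}\ge2\sqrt{P_{w^j}P_{w^0}}.$$
Summing over $\pi$ yields $H(w[j],w^0)^2+H(w^j,\check w)^2\le2H(w^j,w^0)^2$. Cauchy–Schwarz finishes the proof. ∎

The second lemma is a form of the Gaussian bound in [10].

**Lemma A.2.** *Let $\mathbf n$ be a countable array of independent standard Gaussians. Let $P_w$ be the law of a countably valued randomized function $\Pi$ of $w+\sigma\mathbf n$. Then $\sqrt{P_w(\pi)}$ is smooth along every finite-dimensional subspace of $\ell^2$. It has a gradient $d_\pi(w)\in\ell^2$, and*
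$$\sum_\pi|d_\pi(w)|^2\le\frac{\mathrm{Ent}(P_w)}{2\sigma^2}.$$

*Proof.* For $v\in\ell^2$, the Cameron–Martin formula gives
$$P_{w+v}(\pi)=\mathbb E_w\big[1_{\{\Pi=\pi\}}\exp\big(\langle v,\mathbf n\rangle/\sigma-|v|^2/(2\sigma^2)\big)\big].$$
If $P_w(\pi)=0$, this vanishes identically and $d_\pi=0$. Otherwise it is positive and smooth along finite-dimensional subspaces. Let $n_\pi\in\ell^2$ represent the bounded functional $v\mapsto\mathbb E_w[\langle v,\mathbf n\rangle\mid\Pi=\pi]$. Then $d_\pi=\sqrt{P_w(\pi)}\,n_\pi/(2\sigma)$. By Jensen's inequality,
$$e^{|n_\pi|^2}\le\mathbb E_w[e^{\langle n_\pi,\mathbf n\rangle}\mid\Pi=\pi]\le e^{|n_\pi|^2/2}/P_w(\pi).$$
Thus $|n_\pi|^2\le2\log(1/P_w(\pi))$. Now sum over $\pi$. ∎

The third lemma accounts for the information carried by silence.

**Lemma A.3.** *If $q\le1/e$, the full transcript $\Pi$, including its timing, satisfies $\mathrm{Ent}(\Pi)\le bT\log(2K/q)$.*

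*Proof.* The record of a slot is determined by its word of (sender, bit) pairs, because fewer than $K$ consecutive silences precede each bit. The weights $(1-q)(q/2K)^{\text{length}}$ form a probability law on such words. By Gibbs' inequality, the entropy of a slot is at most $\mathbb E[\text{length}]\log(2K/q)+2q$. Sum over slots and use $\log(2K/q)\ge2$. ∎

Finally, let $\mathbf z\sim N(0,I_m)$ and let $\mathcal E$ be any event of positive probability. Jensen's inequality and $\mathbb Ee^{|\mathbf z|^2/4}=2^{m/2}$ give
$$\mathbb E[|\mathbf z|^2\mid\mathcal E]\le4\log(1/\Pr(\mathcal E))+2m.\tag{9}$$

### B Proof of Theorem 5.4

**Step 1: Separating private noise.** Put $\varepsilon=\tau^2/(8mL)$. Realize the data as
$$\mathbf y=\sqrt{1-\varepsilon}\,\mathbf y^*+\sqrt\varepsilon\,\mathbf y^\dagger,$$
where $\mathbf y^*$ and $\mathbf y^\dagger$ are independent copies of the process. By the definition of $\kappa$, we may write $\mathbf y^\dagger=\mathbf u+\sqrt\kappa\,\mathbf n$, where $\mathbf u$ is Gaussian and $\mathbf n$ is independent standard white noise. Hence
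$$\mathbf y=w+\sigma\mathbf n,\qquad w=\sqrt{1-\varepsilon}\,\mathbf y^*+\sqrt\varepsilon\,\mathbf u,\qquad\sigma^2=\varepsilon\kappa .$$
Regard the $j$th coordinate of $\mathbf n$ as private randomness of node $j$. Given the public coins, we obtain a protocol with input $w$. Let $P_w$ be its transcript law. Lemmas A.1 and A.2 both apply.

Starred quantities are computed from $\mathbf y^*$. Let $\nu^*$ be the law of $\mathbf z_t^*$ given $t\in\mathcal S$, with $t$ uniform on $\{1,\dots,T\}$. The difference $\mathbf z_t-\mathbf z_t^*$ is Gaussian with covariance $2(1-\sqrt{1-\varepsilon})I\preceq2\varepsilon I$. So (9) gives
$$W_2(\nu,\nu^*)^2\le2\varepsilon(4L+2m)\le\tau^2 .\tag{10}$$

**Step 2: Coordinates for one time point.** Let $\xi_t$ be a standard Gaussian vector whose entries form an orthonormal basis for the span of the entries of
$$\mathbf z_t^*,\ \hat{\mathbf z}_t^{*1},\dots,\hat{\mathbf z}_t^{*K}.$$
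Use the same linear combinations for every $t$, and put $D_s=\mathbb E[\mathbf y_s^*\xi_0']$. We claim that
$$\Lambda=\sum_{s\in\mathbb Z}\|D_s\|<\infty.$$
Each coordinate series has a positive rational spectral density. Its normalized innovations $\iota_s$ are therefore a causal filter of the series with geometrically decaying coefficients. The autocovariances of $\mathbf y^*$ are summable. It follows that $\hat{\mathbf z}_0^{*j}=\sum_{s<0}\mathbb E[\mathbf z_0^*\iota_s]\iota_s$ is an absolutely summable filter of $\mathbf y^*$, and the claim follows. The number $\Lambda$ depends only on the model.

Gaussian regression gives $\mathbf y_s^*=D_{s-t}\xi_t+\mathbf y^\perp_{s,t}$, where the array $(\mathbf y^\perp_{s,t})_s$ is independent of $\xi_t$. Define
$$w_t(\xi)_s=\sqrt{1-\varepsilon}\,(D_{s-t}\xi+\mathbf y_{s,t}^\perp)+\sqrt\varepsilon\,\mathbf u_s .$$
Then $w_t(\xi_t)=w$ for every $t$.

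Let $Q_j$ be the orthogonal projector onto the span of the coefficient vectors that express the entries of $\mathbf z_t^*-\hat{\mathbf z}_t^{*j}$ in terms of $\xi_t$. This residual is orthogonal to the past of node $j$, which has two consequences:

- (i) The residual is a function of $Q_j\xi_t$, and $\hat{\mathbf z}_t^{*j}$ is a function of $(I-Q_j)\xi_t$.
- (ii) Row $j$ of $D_{s-t}Q_j$ vanishes for $s<t$.

**Step 3: Covering the selection probability.** Fix $t$ and a vector $\xi$. Take fresh independent standard Gaussian vectors $\tilde\xi$ and $\check\xi$, and set
$$w^0=w_t(\tilde\xi),\qquad w^j=w_t\big((I-Q_j)\xi+Q_j\check\xi\big).$$
By (ii), $w^j$ and $w_t(\xi)$ agree at node $j$ at all times before $t$. So Lemma A.1 applies to the protocol stopped after slot $t$. Write $H_t$ for its Hellinger distance. Data processing gives $H_t\le H$.

The event $\{t\in\mathcal S\}$ is determined by the stopped transcript. The triangle inequality in $\ell^2$ therefore gives
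$$\sqrt{P_{w_t(\xi)}(t\in\mathcal S)}\le\sqrt{P_{w^0}(t\in\mathcal S)}+H_t(w_t(\xi),w^0).$$
Squaring and using Lemma A.1,
$$P_{w_t(\xi)}(t\in\mathcal S)\le2P_{w^0}(t\in\mathcal S)+4K\sum_jH(w^j,w^0)^2 .$$

Keep $\xi$ fixed, and average over $t$ and all other randomness, including the public coins. Since $w^0$ has the law of $w$, we obtain
$$\pi_{\mathcal S}(\xi):=\frac1T\sum_t\Pr(t\in\mathcal S\mid\xi_t=\xi)\le\sum_jf_j(\xi),\tag{11}$$
where
$$f_j(\xi)=\frac{2q}K+\frac{4K}T\sum_t\mathbb E\big[H(w^j,w^0)^2\,\big|\,\xi\big].$$
By construction, $f_j$ depends only on $(I-Q_j)\xi$.

**Step 4: The cover has small mean.** Now let $\xi$ be standard Gaussian. The arguments of $w_t$ in $w^j$ and $w^0$ are then independent standard Gaussian vectors. Apply the Gaussian Poincaré inequality, $\operatorname{Var}F\le\mathbb E|\nabla F|^2$, to each function $\xi\mapsto\sqrt{P_{w_t(\xi)}(\pi)}$. This gives
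$$\mathbb EH(w^j,w^0)^2\le2\,\mathbb E\sum_\pi\Big|\sum_sD_{s-t}'\,d_\pi(w)_s\Big|^2 .$$
The gradient on the right is evaluated at the same random input $w$ for every $t$. Sum over $t$ and use Young's convolution inequality, followed by Lemma A.2:
$$\sum_t\mathbb EH(w^j,w^0)^2\le2\Lambda^2\,\mathbb E\sum_\pi|d_\pi(w)|^2\le\frac{\Lambda^2}{\varepsilon\kappa}\,\mathbb E\,\mathrm{Ent}(P_w).$$
Conditioning reduces entropy, so $\mathbb E\,\mathrm{Ent}(P_w)\le\mathrm{Ent}(\Pi)$. By Lemma A.3 and $q\le b$,
$$\sum_j\mathbb Ef_j\le2q+\frac{4K^2\Lambda^2}{\varepsilon\kappa}\,b\log\frac{2K}q=O(\tau^{-2}bL^2).\tag{12}$$

**Step 5: Turning the cover into alarms.** View $\mathbf z$ and the $\hat{\mathbf z}^j$ as linear functions of $\xi$. Their joint law is that of the corresponding quantities in the observed stream. By (i), the residual $\mathbf z-\hat{\mathbf z}^j$ is independent of the pair $(f_j,\hat{\mathbf z}^j)$. Hence
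$$\bar f_j(\hat{\mathbf z}^j):=\mathbb E[f_j\mid\hat{\mathbf z}^j]=\mathbb E[f_j\mid\hat{\mathbf z}^j,\mathbf z].\tag{13}$$
Define $h_j=\min\{1,K\bar f_j/\tau\}$ and $h=\max_jh_j(\hat{\mathbf z}^j)$. By (12), the alarm probability is
$$\mathbb Eh=O(\tau^{-3}bL^2).\tag{14}$$

From (11) and $\pi_{\mathcal S}\le1$,
$$\pi_{\mathcal S}\le1_{\{h=1\}}+\sum_jf_j1_{\{h_j<1\}}.$$
Condition on $\mathbf z$. By (13), each $f_j$ may be replaced by $\bar f_j$, which equals $\tau h_j/K$ on $\{h_j<1\}$. Thus
$$\mathbb E[\pi_{\mathcal S}\mid\mathbf z]\le(1+\tau)\,\mathbb E[h\mid\mathbf z].$$
It follows that
$$\psi(\mathbf z)=\frac{\mathbb E[\pi_{\mathcal S}\mid\mathbf z]}{(1+\tau)\,\mathbb E[h\mid\mathbf z]}\qquad(\text{with }0/0=0)$$
lies in $[0,1]$. Accepting an alarm with probability $\psi(\mathbf z_t)$ gives rate exactly $q/(1+\tau)$ and design exactly $\nu^*$.

**Step 6: Rounding.** Use a grid for $\mathbf x_t$ of mesh $\tau/(\sqrt m\,\|\Gamma^{-1/2}\|)$. Its cells have diameter at most $\tau$ in the coordinates $\mathbf z$. Replace $\psi$ by its conditional mean given an alarm and the cell. This preserves the selected mass of every cell. So the rate is unchanged, and the design moves by at most $\tau$ in $W_2$. Together with (10), this gives $W_2(\nu,\tilde\nu)\le2\tau$.

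Encode each integer grid coordinate $k$ by a prefix code of length $O(\log(2+|k|))$. An alarm has probability at least $q/2$, so (9) gives $\mathbb E[|\mathbf x_t|^2\mid\text{alarm}]=O(L)$. By Jensen's inequality, an alarm costs $O(\log(2L/\tau))$ bits on average. Multiplying by (14) proves the theorem. ∎

### C Proof of Theorem 5.1

**(a)** Condition on $(j,\mathbf a,\mathbf c)$, and let $\mathcal C=\{|\boldsymbol\gamma_t^j-\ell\mathbf c|\le1\}$. For a standard Gaussian $\mathbf g$ in dimension at most $m$, symmetry of the ball gives
$$\Pr(|\mathbf g-\mathbf d|\le1)=e^{-|\mathbf d|^2/2}\,\mathbb E\big[1_{\{|\mathbf g|\le1\}}\cosh(\mathbf d'\mathbf g)\big]\ge c_0e^{-|\mathbf d|^2/2}.$$
The events $\mathcal A$ and $\mathcal C$ are independent. On their intersection, (2) gives $|\mathbf z_t-\ell\mathbf v|\le2$, which implies $\mathcal Y$. Therefore
$$\Pr(\mathcal A\cap\mathcal Y)\ge\Pr(\mathcal A)\Pr(\mathcal C)\ge c_0^2e^{-\ell^2/2}=q .$$
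So $\theta\le1$, and the selection probability is exactly $q$ for every target. The alarm probability is
$$\theta\Pr(\mathcal A)\le q/\Pr(\mathcal C)\le c_0^{-1}q\,e^{\beta\ell^2/2}\le c_0^{-1}q^{1-\beta}.$$
Each alarm uses $K+1$ bits, which proves the cost bound.

Given selection, $\mathbf v$ still has law $\mu$, and the votes ensure that
$$|\mathbf z_t-\ell\mathbf v|\le2\big(K\|\Gamma\|\|\Gamma^{-1}\|\big)^{1/2}.$$
Since $|\sqrt{2L}-\ell|=O(1)$, the bound on $W_2$ follows.

**(b)** From $\nu\le q^{-1}N(0,I)$,
$$\int_{|\mathbf v|^2>2}|\mathbf v|^2\,d\bar\nu\le\frac{\mathbb E[\chi_m^21_{\{\chi_m^2>4L\}}]}{2Lq}\longrightarrow0 .$$
This gives relative compactness in $W_2$.

Apply Theorem 5.4 with $\tau=1$. The resulting alarm samplers have rate $q/2$ and cost at most $q^{1-\beta-o(1)}$. After division by $\sqrt{2L}$, their designs have the same limits as $\bar\nu$.

Fix $\delta>0$. The event $\{U_t<h_j(\hat{\mathbf z}_t^j)\}$ has probability at most the cost, and is independent of $\boldsymbol\gamma_t^j$. Chi-squared tail bounds give
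$$\Pr\big(U_t<h_j(\hat{\mathbf z}_t^j),\ |\boldsymbol\gamma_t^j|^2>2(\beta+\delta)L\big)\le q^{1+\delta-o(1)},$$
$$\Pr\big(|\boldsymbol\alpha_t^j|^2+|\boldsymbol\gamma_t^j|^2>2(1+\delta)L\big)\le q^{1+\delta-o(1)}.$$
Both are $o(q)$, and every selected time has $U_t<h_j(\hat{\mathbf z}_t^j)$ for some $j$. By (2), every limit is therefore supported on the set (3) with its bounds relaxed to $1+\delta$ and $\beta+\delta$. By compactness, these sets decrease to $\mathcal V(\beta)$ as $\delta\downarrow0$.

Finally, convergence in $W_2$ implies convergence of second moments, and $g_q\sim2L/m$. This gives the formula for $\eta(\beta)$. The maximum exists because $\mathcal V(\beta)$ is compact. ∎

### D Proofs of the Corollaries

**Proof of Corollary 5.2.** The minimum in (5) exists by compactness. We show that $\eta(\beta)=1$ exactly when $\beta\ge\beta^*$.

Suppose $\eta(\beta)=1$, and let $\mu$ be a maximizer. Its second moment matrix has trace at most 1 and smallest eigenvalue $1/m$. So that matrix is $I/m$, and $\mu$ is supported on unit vectors. By (4), the support can be partitioned into Borel sets $\mathcal B_j$ on which $\mathbf v'C_j\mathbf v\le\beta$. The matrices $M_j=m\int_{\mathcal B_j}\mathbf v\mathbf v'\,d\mu$ are then feasible in (5).

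Conversely, let $(M_j)$ be feasible at $\beta$. We use a rank-one decomposition of the kind in [13]. Diagonalize
$$M_j^{1/2}(C_j-\beta I)M_j^{1/2}=O_j\Delta_jO_j',$$
and put $\mathbf d_j=M_j^{1/2}O_j\mathbf s$, where $\mathbf s$ is uniform on $\{\pm1\}^m$. Then $\mathbb E[\mathbf d_j\mathbf d_j']=M_j$. For every value of $\mathbf s$,
$$\mathbf d_j'(C_j-\beta I)\mathbf d_j=\operatorname{tr}\Delta_j\le0.$$
For each pair $(j,\mathbf s)$ with $\mathbf d_j\ne0$, give the vector $\mathbf d_j/|\mathbf d_j|$ mass $2^{-m}|\mathbf d_j|^2/m$. By (4), this is a probability law on $\mathcal V(\beta)$, and its second moment matrix is $I/m$.

Theorem 5.1(a) now gives the upper bound in (a). If the lower bound failed, then, because $b\ge q$, some subsequence would have $b\le q^{1-\beta}$ with $0\le\beta<\beta^*$. Its limiting efficiency would be at most $\eta(\beta)<1$, a contradiction.

For (b), the equivalence (4) shows that $\mathcal V(\beta)$ contains the unit sphere exactly when $\beta\ge\beta^\circ$. Apply Theorem 5.1 to the uniform law in the same way. If $\mathbb E|\mathcal S\triangle\mathcal S_{lev}|=o(qT)$, the two designs differ by $o(1)$ in total variation, so their scaled limits coincide. ∎

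**Proof of Corollary 5.3.** Let $\mathcal W_j$ consist of the $\mathbf v$ for which $\mathbf v'\mathbf z_t$ is a linear function of $\mathbf x_t^{(j)}$. These spaces have dimension $p$, and their direct sum is $\mathbb R^m$.

We have $\ker C_j=\mathcal W_j$. Indeed, node $j$ knows $\mathbf v'\mathbf z_t$ for $\mathbf v\in\mathcal W_j$. Otherwise, $\mathbf v'\mathbf z_t$ has a nonzero coefficient vector $\mathbf d$ on the other nodes' entries of $\mathbf x_t$. Its squared $L^2$ distance from the span of node $j$'s series is then at least $\kappa|\mathbf d|^2$.

(a) If $\beta^*=0$, the range of each $M_j$ lies in $\mathcal W_j$. For $\mathbf v\in\mathcal W_i$, the identity $\mathbf v=\sum_jM_j\mathbf v$ forces $M_i\mathbf v=\mathbf v$ and $M_j\mathbf v=0$ for $j\ne i$. Since the $M_j$ are symmetric, the $\mathcal W_j$ are mutually orthogonal. This says that the windows are independent. Conversely, if they are independent, the orthogonal projectors onto the $\mathcal W_j$ are feasible at $\beta=0$.

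(b) Since $C_1\preceq I$ has a kernel of dimension $p$, we have $\operatorname{tr}C_1\le m-p$. So $M_1=I$, with all other $M_j=0$, is feasible at $\beta=1-1/K$.

For $0\le\lambda\le1$, the inclusion $\sqrt\lambda\,\mathcal V(\beta)\subset\mathcal V(\lambda\beta)$ gives $\eta(\lambda\beta)\ge\lambda\eta(\beta)$. Hence every model satisfies $\eta(\beta)\ge\min\{1,K\beta/(K-1)\}$.

For the reverse inequality, use (6) with $R=(1-\rho)I+\rho\mathbf 1\mathbf 1'$. Let $Q$ project onto $\mathbb R^p\otimes\mathbf 1^\perp$, which has dimension $m-p$. Then $\|QA_j^{1/2}\|\le\sqrt{1-\rho}$, so $|Q\mathbf v|\le\sqrt{1-\rho}+\sqrt\beta$ on $\mathcal V(\beta)$. Taking the trace of the second moment matrix over this subspace gives
$$\eta(\beta)\le\frac K{K-1}\Big(\sqrt{1-\rho}+\sqrt\beta\Big)^2 .$$
Let $\rho\uparrow1$, and recall that $\eta(\beta)\le1$. ∎
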